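\documentclass[12pt,reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\sd}{\mathbin\triangle}
\newcommand{\eps}{\varepsilon}

\title[Finite Patterns and Non-PAC Consistent Learners]
{The Finite Patterns of Borel Concept Classes with a Non-PAC Consistent Learner: A Characterization in ZFC}
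\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 68Q32, 28A05; Secondary 03C45, 03E17}
\keywords{PAC learning, consistent learning, Littlestone dimension, uniform convergence, measurability, ZFC}

\begin{document}

\begin{abstract}
Campos, Fernandes, and Rodrigues proved in ZFC that a class of Borel sets of VC dimension one can have a consistent learning rule that is not probably approximately correct (PAC). We determine exactly which combinatorial hypotheses exclude this failure. Call two classes twins if their incidence matrices have the same finite submatrices. We introduce the overfitting dimension and, for every class on which it is infinite, construct in ZFC a Borel twin on $[0,1]$ and a consistent rule with true risk one on a set of samples of outer probability one, at every sample size. When the dimension is finite, every consistent rule for every Borel twin is PAC. We also solve two companion problems. On separable metrizable domains, all consistent rules with measurable risk are PAC for all Borel twins exactly when the Littlestone dimension is finite. Uniform convergence holds for all Borel twins exactly when the class is covered by finitely many Hamming balls of finite radius. Thus three properties that are equivalent to finite VC dimension under the usual measurability assumptions correspond, without those assumptions, to three different and strictly stronger combinatorial conditions.
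\end{abstract}

\maketitle

\section{Introduction}

By the fundamental theorem of statistical learning, every consistent learning rule for a class of finite Vapnik--Chervonenkis (VC) dimension is PAC, provided that the class satisfies a measurability condition called well-behavedness \cite{BEHW}. Under the Continuum Hypothesis (CH), the examples of \cite{DD,BEHW} show that some such condition is needed. Pestov \cite{Pestov} asked for an example in ZFC, and Campos, Fernandes, and Rodrigues \cite{CFR} found one: a chain of Borel sets, of VC dimension one, with a consistent rule that is not PAC.

Their theorem leaves open whether a stronger \emph{combinatorial} hypothesis could replace the measure-theoretic one. Finite Littlestone dimension is a natural candidate, since it excludes infinite chains. The recent work of Krapp and Wirth \cite{KW} and Gupta \cite{Gupta} addresses a different question: it keeps finite VC dimension as the hypothesis and examines how much measurability has to be added.

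In this paper, we assume only that each concept is Borel, and we find the weakest combinatorial hypothesis that suffices. A \emph{pattern} of a class is a finite submatrix of its incidence matrix, and two classes are \emph{twins} if they have the same patterns. Twins have the same growth function, VC dimension, and Littlestone dimension, and they agree on every other parameter defined by finite configurations of points and concepts (compare the notion of finite character in \cite{BHMSY}). A \emph{Borel twin} is a twin consisting of Borel subsets of a separable metrizable space.

The relevant configuration consists of a target and a sequence of hypotheses, each of which is right on its own set of $k$ points and wrong on every point of all the later sets. The \emph{overfitting dimension} $\ov(\cK)$ is the supremum of the $k$ for which $\cK$ contains arbitrarily long sequences of this kind.

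\begin{theorem}\label{thm:main}
Let $\cK$ be a concept class on an arbitrary set. The following hold in ZFC.
\begin{enumerate}
\item If $\ov(\cK)=\infty$, then $\cK$ has a Borel twin on $[0,1]$ with a consistent learning rule that is not PAC. For Lebesgue measure and a suitable target, the rule has true risk one with outer probability one at every sample size.
\item If $w=\ov(\cK)<\infty$, then $d=\VC(\cK)$ is finite and every consistent learning rule for every Borel twin of $\cK$ is PAC, with sample size
\[
 O\left(\frac{d\log(2/\eps)+w+\log(2/\delta)}{\eps}\right).
\]
\end{enumerate}
\end{theorem}

Consequently, a condition on patterns can replace well-behavedness if and only if it forces $\ov(\cK)<\infty$. The bound in (ii) holds for all Borel classes whose patterns are among those of $\cK$, and in that generality its linear dependence on $w$ is necessary for every $\cK$ (Corollary~\ref{cor:sharp}).

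One may prefer to admit only rules whose risk is a measurable function of the sample, as in \cite{Pestov}. Outer probabilities then play no role, and the boundary moves to a familiar place.

\begin{theorem}\label{thm:littlestone}
Let $\cK$ be a concept class and let $d=\VC(\cK)$.
\begin{enumerate}
\item If $\cK$ has infinite Littlestone dimension, then (in ZFC) it has a Borel twin on a subspace $X\subseteq[0,1]$ with a consistent rule that has measurable risk and is not PAC. For a suitable measure and target, the true risk is one almost surely at every sample size. Under CH, one can take $X=[0,1]$.
\item If $\cK$ has finite Littlestone dimension, then for every Borel twin of $\cK$, every consistent rule with measurable risk is PAC, with sample size $O\bigl((d\log(2/\eps)+\log(2/\delta))/\eps\bigr)$.
\end{enumerate}
\end{theorem}

The implied constants in both theorems are absolute. In particular, the value of the Littlestone dimension does not enter the last bound.

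For uniform convergence, very few classes escape. Call $\cK$ \emph{Hamming bounded} if there are $r<\infty$ and finitely many sets such that every concept differs from one of them in at most $r$ points.

\begin{theorem}\label{thm:uniform}
Let $\cK$ be a concept class. The following hold in ZFC.
\begin{enumerate}
\item If $\cK$ is not Hamming bounded, then it has a Borel twin on $[0,1]$ whose uniform deviation under Lebesgue measure equals one with outer probability one at every sample size.
\item If $\cK$ is Hamming bounded, then every Borel twin of $\cK$ has the uniform convergence property.
\end{enumerate}
\end{theorem}

The three boundaries are distinct, and elementary geometry separates them. The following table records which conclusions hold for \emph{all} Borel twins of four classes of finite VC dimension.

\begin{center}
\small
\begin{tabular}{l|ccc}
 & uniform & all consistent & consistent rules with\\
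 & convergence & rules PAC & measurable risk PAC\\ \hline
points in $\mathbb R$ & yes & yes & yes\\
lines in $\mathbb R^2$ & no & yes & yes\\
planes in $\mathbb R^3$ & no & no & yes\\
half-lines in $\mathbb R$ & no & no & no
\end{tabular}
\end{center}

Several ingredients come from elsewhere. Our examples are built around the chain of null sets of \cite{CFR} and a transfinite recursion in the manner of Sierpi\'nski \cite{Sierpinski}. Overfitting sequences are a version, with sets in place of points, of the semi-ladders of Fabia\'nski, Pilipczuk, Siebertz, and Toru\'nczyk, and Lemma~\ref{lem:ramsey} adapts their Ramsey argument \cite[Lemma~2]{FPST}; see also \cite{BB}. The positive results start from Keisler's decomposition of measures for stable formulas \cite{Keisler}. The main new steps are Lemmas~\ref{lem:outer} and~\ref{lem:inner}, which bound the number of sample points that can be affected by changing concepts on null sets, and Lemma~\ref{lem:twin}, which inserts a counterexample into a class with prescribed patterns.

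\section{Preliminaries}

A \emph{concept class} on a set $X$ is a nonempty family $\cC$ of subsets of $X$. We identify a set with its characteristic function, so that $H(x)=1$ means $x\in H$. The class is \emph{Borel} if $X$ is separable and metrizable and each concept is a Borel subset of $X$. We write $I=[0,1]$ and $Q=I\cap\mathbb Q$, and $\lambda$ denotes Lebesgue measure on $I$.

Our learning model is that of \cite{CFR}. A \emph{learning rule} $L$ assigns a member of $\cC$ to each finite labeled sample. For $C\in\cC$ and $s\in X^n$, let $S_C(s)$ be the sample $s$ labeled by $C$. The rule is \emph{consistent} if $L(S_C(s))$ agrees with $C$ on $s$ for all $C$ and $s$. Given a Borel probability measure $\mu$ on $X$, its \emph{true risk} and \emph{bad-sample event} are
\[
 r_{C,\mu,n}(s)=\mu\bigl(L(S_C(s))\sd C\bigr),
 \qquad
 B_{C,\mu,n}(\eps)=\{s\in X^n:r_{C,\mu,n}(s)>\eps\}.
\]

\begin{definition}
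Let $\cC$ be a Borel class. A rule for $\cC$ is \emph{PAC} if, for each $\eps>0$, the outer probability $(\mu^{\otimes n})^*(B_{C,\mu,n}(\eps))$ tends to zero as $n\to\infty$, uniformly in $C$ and $\mu$. It has \emph{measurable risk} if $r_{C,\mu,n}$ is measurable for the completion of $\mu^{\otimes n}$, for all $C$, $\mu$, and $n$.

The \emph{uniform deviation} at $s$ is $\sup_{H\in\cC}|\mu_s(H)-\mu(H)|$, where $\mu_s$ is the empirical measure. The class has the \emph{uniform convergence property} if this quantity tends to zero in outer probability, uniformly in $\mu$.
\end{definition}

\begin{definition}
A \emph{pattern} of $\cC$ is a finite matrix $(H_i(x_j))_{i\leq p,\,j\leq q}$, where $H_1,\ldots,H_p\in\cC$ and $x_1,\ldots,x_q$ are distinct points. The concepts need not be distinct. Two classes are \emph{twins} if they have the same patterns.
\end{definition}

\begin{definition}
An \emph{overfitting sequence} of length $\ell$ and width $k$ in $\cC$ consists of concepts $C,H_1,\ldots,H_\ell\in\cC$ and $k$-element sets $F_1,\ldots,F_\ell\subseteq X$ such that
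\[
 F_i\cap(H_i\sd C)=\varnothing\quad\text{for all }i,
 \qquad
 F_j\subseteq H_i\sd C\quad\text{for all }i<j.
\]
The \emph{overfitting dimension} $\ov(\cC)$ is the supremum of the integers $k\geq0$ for which $\cC$ has overfitting sequences of width $k$ and of every length.
\end{definition}

The sets $F_i$ are necessarily disjoint. If every pattern of $\cC$ is a pattern of $\cK$, then $\ov(\cC)\leq\ov(\cK)$ and $\VC(\cC)\leq\VC(\cK)$.

A \emph{ladder} of length $\ell$ consists of concepts $H_1,\ldots,H_\ell$ and points $x_1,\ldots,x_\ell$ such that $x_j\in H_i$ if and only if $j\leq i$. A class is \emph{stable} if the lengths of its ladders are bounded. If instead $x_j\notin H_i$ exactly when $j\leq i$, then reversing the order gives a ladder of length $\ell-1$. Hence stability, like the overfitting dimension, is unchanged on passing from $\cC$ to the class $\cC^c$ of complements.

A \emph{Littlestone tree} of depth $r$ consists of points $x_\sigma$, for $\sigma\in\{0,1\}^{<r}$, and concepts $H_\tau$, for $\tau\in\{0,1\}^r$, with $H_\tau(x_{\tau\upharpoonright i})=\tau(i)$ for $0\leq i<r$. The \emph{Littlestone dimension} is the supremum of the depths of these trees. Exchanging the roles of points and concepts defines \emph{dual} Littlestone trees.

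\begin{theorem}[{Shelah \cite{Shelah}; see \cite[Theorem~3]{ALMM}}]\label{thm:shelah}
A concept class is stable if and only if its Littlestone dimension is finite.
\end{theorem}

Up to reversing the order, ladders are symmetric in points and concepts. So the dual Littlestone trees of a stable class also have bounded depth.

\begin{lemma}\label{lem:hierarchy}
Each of the following conditions implies the next: $\cC$ is Hamming bounded; $\ov(\cC)<\infty$; $\cC$ is stable; $\VC(\cC)<\infty$.
\end{lemma}

\begin{proof}
In an overfitting sequence, $H_i$ and $H_j$ differ on all of $F_j$ when $i<j$. A cover by finitely many Hamming balls of radius $r$ therefore gives $\ov(\cC)\leq2r$. A ladder $(G_i,x_i)_{i\leq k\ell}$ gives an overfitting sequence of length $\ell$ and width $k$, with $C=G_{k\ell}$, $H_i=G_{ki}$, and $F_i=\{x_j:k(i-1)<j\leq ki\}$. Finally, a shattered set of size $\ell$ carries a ladder of length $\ell$.
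\end{proof}

We use the fundamental theorem only for countable classes, where all the events in its proof are measurable.

\begin{theorem}[{\cite[Theorem~A2.2]{BEHW}}]\label{thm:behw}
Let $\cH$ be a countable Borel class with $\VC(\cH)\leq d$, let $C\in\cH$, and let $\mu$ be a Borel probability measure. If $0<\eps,\delta<1$ and
\[
 m\geq\max\left\{\frac4\eps\log_2\frac2\delta,\ \frac{8d}\eps\log_2\frac{13}\eps\right\},
\]
then the probability that some $H\in\cH$ with $\mu(H\sd C)>\eps$ agrees with $C$ on a random $m$-sample is at most $\delta$.
\end{theorem}

We need a version that tolerates $k$ errors. Put
\[
 M(\eps,\delta,d,k)=3\left\lceil\frac8\eps\left(d\log_2\frac{13}\eps+k+\log_2\frac2\delta\right)\right\rceil.
\]
Coordinates of a sample are always counted with multiplicity.

\begin{lemma}\label{lem:tolerant}
In the setting of Theorem~\ref{thm:behw}, let $k\geq0$ be an integer and let $n\geq M(\eps,\delta,d,k)$. Let $T$ be the set of $s\in X^n$ for which there is $H\in\cH$ such that $\mu(H\sd C)>\eps$ and at most $k$ coordinates of $s$ lie in $H\sd C$. Then $T$ is Borel and $\mu^{\otimes n}(T)\leq\delta$.
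\end{lemma}

\begin{proof}
The set $T$ is Borel because $\cH$ is countable. Let $m=M(\eps,\delta,d,k)/3$, so that $m\geq k$ and $n\geq3m$. Independently of the sample, choose $m$ of its $n$ indices uniformly at random. They avoid any given set of at most $k$ indices with probability at least
\[
 \prod_{0\leq i<k}\left(1-\frac m{n-i}\right)\geq2^{-k}.
\]
The chosen coordinates form a random $m$-sample. Theorem~\ref{thm:behw}, with $2^{-k}\delta$ in place of $\delta$, gives $2^{-k}\mu^{\otimes n}(T)\leq2^{-k}\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We begin with the examples. They use two families of null sets, each of which captures a set of samples of full outer measure. The first is the chain of \cite[Lemma~3.1]{CFR}, adjusted to work for Lebesgue measure. Let $\kappa=\operatorname{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null. It is a regular uncountable cardinal.

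\begin{lemma}[\cite{CFR}]\label{lem:chain}
There is an increasing family $\langle N_\alpha:\alpha<\kappa\rangle$ of Borel $\lambda$-null subsets of $I$ whose union $Y$ satisfies $(\lambda^{\otimes n})^*(Y^n)=1$ for all $n\geq1$. Under CH, one can have $Y=I$.
\end{lemma}

\begin{proof}
Take null sets $A_\alpha$, for $\alpha<\kappa$, with nonnull union, and close each of them under rational translations modulo one. By the zero--one law, the union now has outer measure one. Recursively, let $N_\alpha$ be a Borel null set containing $A_\alpha$ and all earlier $N_\beta$. Then $\lambda^*(Y)=1$, and finite powers of a set of outer measure one have outer measure one \cite[Lemma~3.3]{CFR}. Under CH, start with an enumeration of all singletons.
\end{proof}

The second family comes from a standard recursion.

\begin{lemma}\label{lem:finite}
There is a family $\cF$ of pairwise disjoint finite subsets of $I\setminus Q$ such that, for every $n\geq1$, the set $\bigcup\{F^n:F\in\cF,\ |F|=n\}$ has outer measure one in $I^n$.
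\end{lemma}

\begin{proof}
List as $(n_\xi,B_\xi)$, for $\xi<\mathfrak c$, all pairs in which $B_\xi\subseteq I^{n_\xi}$ is a Borel set of positive measure. At stage $\xi$, choose a point of $B_\xi$ one coordinate at a time, keeping the remaining section of positive measure. By Fubini's theorem, each coordinate can be taken from a Borel set of positive measure, and such a set has cardinality $\mathfrak c$. We can therefore make the coordinates irrational, distinct, and different from the fewer than $\mathfrak c$ points used earlier. Let $F_\xi$ be the set of these coordinates, and let $\cF=\{F_\xi:\xi<\mathfrak c\}$. The set in the statement meets every Borel subset of $I^n$ of positive measure.
\end{proof}

Chains will be matched with ladders, and disjoint families with the following configurations.

\begin{definition}
A \emph{half-system} of length $\ell$ and width $k\geq1$ in $\cK$ consists of concepts $H_1,\ldots,H_\ell$ and $k$-element sets $F_i\subseteq H_i$, called blocks, such that $F_j\cap H_i=\varnothing$ for $j>i$. It is a \emph{block system} if $F_j\cap H_i=\varnothing$ for all $j\neq i$. It is \emph{covered} if some concept of $\cK$ contains all its blocks.
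\end{definition}

These properties survive passing to a subsequence and shrinking the blocks.

\begin{lemma}\label{lem:ramsey}
Let $\cK$ be stable and let $k\geq1$.
\begin{enumerate}
\item For every $\ell$, each sufficiently long half-system of width $k$ in $\cK$ has a subsequence of length $\ell$ that is a block system.
\item If $\ov(\cK)\geq2k-1$, then $\cK$ or $\cK^c$ has covered block systems of width $k$ and of every length.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $F_j=\{x_{j,1},\ldots,x_{j,k}\}$ and color each pair $j<i$ by the vector $(H_i(x_{j,r}))_{r\leq k}$. Ramsey's theorem gives a homogeneous subsequence longer than $\ell$ and longer than every ladder in $\cK$. If coordinate $r$ of its color were $1$, then its concepts $H_i$ and points $x_{j,r}$ would form a ladder. So the color is the zero vector, and the subsequence is a block system.

For (ii), take a long overfitting sequence of width $2k-1$ with target $C$. Shrink each $F_i$ to $k$ points on which $C$ is constant, and keep at least half of the indices, on which this constant has the same value $b$. The result is a covered half-system in $\cK$ if $b=1$, and, after taking complements, in $\cK^c$ if $b=0$. One value of $b$ occurs for arbitrarily large lengths. Now apply (i).
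\end{proof}

The next lemma extends either kind of family to a class with exactly the patterns of $\cK$. It adds only countably many points, so Borel sets remain Borel.

\begin{lemma}\label{lem:twin}
Let $\cK$ be a concept class on $Z$, let $\Omega\subseteq I\setminus Q$ be infinite, and let $\cE$ be a Borel class on the space $\Omega$. Assume one of the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cE$ is a chain, and $\cK$ is not stable.
\item $\cE$ consists of pairwise disjoint finite sets, and $\cK$ has block systems of all lengths and widths.
\item $\cE$ consists of $\Omega$ and pairwise disjoint finite sets, and $\cK$ has covered block systems of all lengths and widths.
\end{enumerate}
Then $\cK$ has a Borel twin $\cC=\{\widetilde E:E\in\cE\}\cup\cC_0$ on $\Omega\cup Q$ such that $\cC_0$ is countable and $\widetilde E\cap\Omega=E$ for every $E\in\cE$. In case \textup{(a)}, the set $\widetilde E\cap Q$ does not depend on $E$.
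\end{lemma}

\begin{proof}
We first treat finitely many points and concepts.

\begin{claim}
Let $\Omega'\subseteq\Omega$, $\cE'\subseteq\cE$, $Z'\subseteq Z$, and $\cK'\subseteq\cK$ be finite. There are an injection $\varphi:\Omega'\to Z\setminus Z'$ and a map $\psi:\cE'\to\cK$ such that
\[
 x\in E\iff\varphi(x)\in\psi(E)\qquad(x\in\Omega',\ E\in\cE')
\]
and each member of $\cK'$ is constant on $\varphi(\Omega')$. In case \textup{(a)}, we can also make $\psi(E)\cap Z'$ independent of $E$.
\end{claim}

\begin{proof}[Proof of the claim]
We may assume that $q=|\Omega'|\geq1$. Color each point of $Z$ by the set of members of $\cK'$ containing it.

In case (a), start with a long ladder and discard the indices whose points lie in $Z'$. By the pigeonhole principle, we can keep a ladder $(H_i,x_i)_{0\leq i\leq q}$ whose points have one color and whose concepts have one trace on $Z'$. Since $\cE'$ is a chain, we can write $\Omega'=\{y_1,\ldots,y_q\}$ so that each $E\cap\Omega'$ is an initial segment. Put $\varphi(y_j)=x_j$ and $\psi(E)=H_{|E\cap\Omega'|}$.

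In cases (b) and (c), let $E_1,\ldots,E_p$ be the finite members of $\cE'$. Start with a sufficiently long and wide block system, covered in case (c). Shrink each block to $q$ points of one color outside $Z'$, and keep $p+1$ blocks of the same color. Let $\varphi$ send $E_i\cap\Omega'$ injectively into $F_i$ and the rest of $\Omega'$ injectively into $F_{p+1}$. Put $\psi(E_i)=H_i$. If $\Omega\in\cE'$, let $\psi(\Omega)$ be a concept containing all the blocks.
\end{proof}

The set $Z$ is infinite, and there are only countably many patterns. Choose a countable $\cK_0\subseteq\cK$ and an injection $z:Q\to Z$ such that every pattern of $\cK$ is realized by members of $\cK_0$ on points of $z(Q)$. Let $X=\Omega\cup Q$, and let $\Gamma$ be the disjoint union of $\cE$ and $\cK_0$.

For each pair $t=(X_t,\Gamma_t)$ of finite subsets of $X$ and $\Gamma$, apply the claim to
\[
 X_t\cap\Omega,\qquad \Gamma_t\cap\cE,\qquad z(X_t\cap Q),\qquad \Gamma_t\cap\cK_0.
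\]
Extend the first map by $z$ on $X_t\cap Q$ and the second by the identity on $\Gamma_t\cap\cK_0$. This gives an injection $\varphi_t:X_t\to Z$ and a map $\psi_t:\Gamma_t\to\cK$. Order the pairs by inclusion, and take an ultrafilter $\mathcal U$ containing $\{t:t\geq t_0\}$ for every $t_0$. For $\gamma\in\Gamma$, set
\[
 \widetilde\gamma=\{x\in X:\varphi_t(x)\in\psi_t(\gamma)\text{ for $\mathcal U$-almost all }t\},
\]
and let $\cC=\{\widetilde\gamma:\gamma\in\Gamma\}$ and $\cC_0=\{\widetilde K:K\in\cK_0\}$.

A pattern of $\cC$ has finitely many entries, so some single $t$ computes all of them. As $\varphi_t$ is injective, it is a pattern of $\cK$. Conversely, $\widetilde K\cap Q=z^{-1}(K)$ for $K\in\cK_0$, so every pattern of $\cK$ occurs in $\cC$. By the claim, $\widetilde E\cap\Omega=E$ for $E\in\cE$, and $\widetilde K\cap\Omega\in\{\varnothing,\Omega\}$ for $K\in\cK_0$. Since $Q$ is countable, all these concepts are Borel in $X$. The last assertion of the lemma follows from the last assertion of the claim.
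\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Let $\Omega=I\setminus Q$. If $\cK$ is not stable, apply Lemma~\ref{lem:twin}(a) to
\[
 \cE=\{N_\alpha\setminus Q:\alpha<\kappa\}\cup\{\Omega\}.
\]
If $\cK$ is stable, then Lemma~\ref{lem:ramsey}(ii) applies for all $k$. One of $\cK$ and $\cK^c$ works for infinitely many $k$, and so has covered block systems of all lengths and widths. The conclusion is invariant under complementing all concepts and labels, so we may assume that it is $\cK$. Apply Lemma~\ref{lem:twin}(c) to $\cE=\cF\cup\{\Omega\}$.

In both cases we obtain a Borel twin $\cC$ of $\cK$ on $I$. Let $C=\widetilde\Omega$. Every other $E\in\cE$ is null, so $\lambda(\widetilde E\sd C)=1$, while $\widetilde E$ agrees with $C$ on $E$. By Lemma~\ref{lem:chain} or Lemma~\ref{lem:finite}, the set
\[
 W_n=\bigcup\{E^n:E\in\cE,\ E\neq\Omega\}
\]
has outer measure one for every $n$.

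Well-order $\cC$. Given a labeled sample, let $L$ return the first concept $H$ that fits the labels and satisfies $\lambda(H\sd C)=1$. If there is none, let it return the first concept that fits the labels, or $C$ if no concept does. This rule is consistent, and $r_{C,\lambda,n}=1$ on $W_n$.
\end{proof}

We turn to the positive direction. The following is a form of Keisler's decomposition \cite{Keisler} (see also \cite{MP}), which we prove in the language needed here.

\begin{lemma}\label{lem:cells}
Let $\cC$ be a stable Borel class on $X$ and let $\mu$ be a Borel probability measure. There is a countable family $\cA$ of disjoint Borel sets of positive measure, with conull union, such that each concept is almost everywhere constant on each $A\in\cA$. If
\[
 H^\circ=\bigcup\{A\in\cA:\mu(A\setminus H)=0\},
 \qquad \cC^\circ=\{H^\circ:H\in\cC\},
\]
then $\mu(H\sd H^\circ)=0$ for all $H\in\cC$, the class $\cC^\circ$ is countable, and $\VC(\cC^\circ)\leq\VC(\cC)$.
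\end{lemma}

\begin{proof}
Call a Borel set of positive measure \emph{pure} if each concept is almost everywhere constant on it. Suppose that a Borel set of positive measure has no pure subset. Split it by a concept into two parts of positive measure, split each part again, and continue for $r$ rounds. Choosing a point in each final part gives a dual Littlestone tree of depth $r$. This is impossible for large $r$. Thus a maximal disjoint family $\cA$ of pure sets, which is necessarily countable, has conull union. It follows that $\mu(H\sd H^\circ)=0$.

For every uncountable subfamily of $\cC^\circ$, some $A\in\cA$ is contained in uncountably many of its members and disjoint from uncountably many. Otherwise, discarding countably many members for each $A$ would leave at most one. Hence, if $\cC^\circ$ were uncountable, it would have Littlestone trees of every depth, with points in $\bigcup\cA$. Such a tree involves finitely many sets $H^\circ$. Move each of its points, within the same member of $\cA$, to a point where each of these sets agrees with the corresponding $H$. We obtain a Littlestone tree for $\cC$ of the same depth, contradicting Theorem~\ref{thm:shelah}. The same replacement turns a finite set shattered by $\cC^\circ$ into a set of equal size shattered by $\cC$.
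\end{proof}

The classical theorem applies to $\cC^\circ$. The remaining difficulty is that a learner chooses $H$, and with it the null set $H\sd H^\circ$, after seeing the sample. The overfitting dimension bounds the number of errors it can hide in that set.

\begin{lemma}\label{lem:outer}
In the setting of Lemma~\ref{lem:cells}, suppose that $\ov(\cC)\leq w<\infty$, and fix $C\in\cC$ and $n\geq1$. There is a conull Borel set $S\subseteq X^n$ such that, whenever $s\in S$ and $H\in\cC$ agrees with $C$ on $s$, at most $w$ coordinates of $s$ lie in $H^\circ\sd C^\circ$.
\end{lemma}

\begin{proof}
Fix $G\in\cC^\circ$ and put $D_0=G\sd C^\circ$. Given $D_{i-1}$, choose, if possible, a concept $H_i$ with $H_i^\circ=G$ and a $(w+1)$-element set $F_i\subseteq D_{i-1}$ on which $H_i$ agrees with $C$. Then put
\[
 D_i=D_{i-1}\cap(H_i\sd C).
\]
These choices form an overfitting sequence of width $w+1$, so the process stops after finitely many steps. Let $D_G$ be the last set obtained. Each $H_i\sd C$ equals $D_0$ almost everywhere, so $R_G=D_0\setminus D_G$ is a Borel null set. Because the process stopped, every $H$ with $H^\circ=G$ agrees with $C$ on at most $w$ points of $D_G$.

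Let $S$ consist of the samples that avoid $\bigcup_{G\in\cC^\circ}R_G$ and in which no point of mass zero occurs twice. This set is Borel and conull, by Fubini's theorem and the countability of $\cC^\circ$.

Let $s\in S$, let $H$ agree with $C$ on $s$, and put $G=H^\circ$. The points of $s$ in $G\sd C^\circ$ belong to $D_G$, so there are at most $w$ distinct ones. They lie in the null set $(G\sd C^\circ)\setminus(H\sd C)$. Each of them therefore has mass zero and occurs only once in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
By Lemma~\ref{lem:hierarchy}, $\cK$ is stable and $d<\infty$. Let $\cC$ be any Borel class whose patterns are patterns of $\cK$. Then $\cC$ is stable, $\ov(\cC)\leq w$, and $\VC(\cC)\leq d$. Fix a consistent rule, a target $C$, a measure $\mu$, and $n\geq M(\eps,\delta,d,w)$. Take $S$ from Lemma~\ref{lem:outer}, and take $T$ from Lemma~\ref{lem:tolerant} applied to $\cC^\circ$, $C^\circ$, and $k=w$.

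If $s\in S\cap B_{C,\mu,n}(\eps)$ and $H$ is the output of the rule, then $\mu(H^\circ\sd C^\circ)>\eps$ and at most $w$ coordinates of $s$ lie in $H^\circ\sd C^\circ$. Thus $s\in T$. The bad-sample event is contained in the Borel set $T\cup(X^n\setminus S)$, whose measure is at most $\delta$.
\end{proof}

We record two consequences. The first shows that the term $w$ in the sample bound is needed.

\begin{corollary}\label{cor:sharp}
Let $1\leq w=\ov(\cK)<\infty$. There is a Borel class on $I$, all of whose patterns are patterns of $\cK$, with a consistent rule that, for Lebesgue measure and a suitable target, has true risk one with outer probability one at every sample size $n\leq\lceil w/2\rceil$.
\end{corollary}

\begin{proof}
Let $k=\lceil w/2\rceil$. By Lemma~\ref{lem:ramsey}(ii), and taking complements if necessary, $\cK$ has covered block systems of width $k$ and of every length. Let
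\[
 \cC=\{F\in\cF:|F|\leq k\}\cup\{I\}.
\]
A pattern of $\cC$ involving $p$ finite concepts and $q$ points occurs in a covered block system of width $k$ and length $p+q$: use one block for each finite concept and one for each remaining point. Take $I$ as the target, and use Lemma~\ref{lem:finite} and the rule from the proof of Theorem~\ref{thm:main}(i).
\end{proof}

The second shows that, in VC dimension one, the long ladders in the example of \cite{CFR} cannot be avoided.

\begin{corollary}
If a Borel class has VC dimension one and finite Littlestone dimension, then all its consistent learning rules are PAC.
\end{corollary}

\begin{proof}
A covered block system of width one and length three shatters two points. By Lemma~\ref{lem:ramsey}(ii), the overfitting dimension is zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:littlestone}}

For a stable class of infinite overfitting dimension, a learner may be able to hide arbitrarily many errors in $H\sd H^\circ$. We show that it can hide more than $\VC(\cC)$ of them only on a set of inner measure zero. The Ramsey step is modeled on the classical proof that indiscernible sequences in a stable theory are indiscernible sets \cite{Shelah}.

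\begin{lemma}\label{lem:inner}
In the setting of Lemma~\ref{lem:cells}, let $d=\VC(\cC)$ and $n\geq1$. Let $R$ be the set of $s\in X^n$ for which there is $H\in\cC$ such that more than $d$ coordinates of $s$ lie in $H\sd H^\circ$. Then every Borel subset of $R$ is $\mu^{\otimes n}$-null.
\end{lemma}

\begin{proof}
Suppose that $B\subseteq R$ is Borel and has positive measure. We may assume that $B\subseteq A_1\times\cdots\times A_n$, where $A_1,\ldots,A_n\in\cA$ are not necessarily distinct. For each $s\in B$, fix a concept $H_s$ and a set $J_s$ of $d+1$ indices such that $s_i\in H_s\sd H_s^\circ$ for all $i\in J_s$. These choices need not be measurable.

\begin{claim}
For every $N$, there is an array of points $x_{a,i}$, with rows $1\leq a\leq N$ and columns $1\leq i\leq n$, such that, for all $\bar a\in\{1,\ldots,N\}^n$,
\begin{enumerate}
\item the sample $s(\bar a)=(x_{a_1,1},\ldots,x_{a_n,n})$ belongs to $B$;
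\item $x_{a,i}\notin H_{s(\bar a)}\sd H_{s(\bar a)}^\circ$ whenever $a>\max\bar a$ and $i\leq n$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of the claim]
Let $G\subseteq(X^n)^N$ be the Borel set of arrays satisfying (i). It is obtained from $B$ in $n$ steps, each of which replaces one coordinate by $N$ independent copies and requires membership for all of them. If $f$ denotes the measure of the sections in that coordinate, such a step changes the measure from $\int f$ to $\int f^N\geq(\int f)^N$. Hence $G$ has positive measure.

Choose the rows in order, keeping the section of $G$ over the chosen rows of positive measure, and choose the last row so that the array lies in $G$. By Fubini's theorem, the admissible choices for each row form a set of positive measure. When row $a$ is chosen, the samples $s(\bar a)$ with $\max\bar a<a$ are already determined, and they lie in $B$ because the current section is nonempty. Condition (ii) excludes only finitely many null sets, so it can be met.
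\end{proof}

By (i), $x_{a,i}\in A_i$ for all $a$ and $i$. Choose $\ell\geq2$ so that $\cC$ has no ladder of length $\ell-1$. Take $N$ large and apply Ramsey's theorem to the sets of $n$ rows and to the sets of $n+1$ rows. After renumbering, we obtain an array with $2n+2\ell$ rows, still satisfying the claim, such that for all strictly increasing $\bar a$:
\begin{itemize}
\item $J_{s(\bar a)}$ is a fixed set $J$;
\item the value of $H_{s(\bar a)}^\circ$ on $A_i$ is a number $v_i$ depending only on $i$;
\item if $a$ is not an entry of $\bar a$ and exactly $r$ entries of $\bar a$ are below $a$, then $H_{s(\bar a)}(x_{a,i})$ is a number $u_{i,r}$ depending only on $i$ and $r$.
\end{itemize}
Part (ii) of the claim gives $u_{i,n}=v_i$.

Suppose that $u_{i,r-1}\neq u_{i,r}$ for some $i$ and some $1\leq r\leq n$. Let $a_1,\ldots,a_{r-1}$ be the first $r-1$ rows and $a_{r+1},\ldots,a_n$ the last $n-r$ rows. Between them, choose rows
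\[
 c_1<e_1<c_2<e_2<\cdots<c_\ell<e_\ell.
\]
When $a_r=e_p$, the value of $H_{s(\bar a)}$ at $x_{c_q,i}$ is $u_{i,r-1}$ if $q\leq p$, and $u_{i,r}$ otherwise. Possibly after reversing the order, this gives a ladder of length $\ell-1$, a contradiction. Therefore $u_{i,r}=v_i$ for all $i$ and $r$.

Now put $y_i=x_{2i,i}$ for $i\in J$. Given $J'\subseteq J$, let $a_i=2i$ for $i\in J'$ and $a_i=2i-1$ for every other $i\leq n$. If $i\in J'$, then $y_i$ is the $i$th coordinate of $s(\bar a)$ and $i\in J_{s(\bar a)}$, so $H_{s(\bar a)}(y_i)=1-v_i$. If $i\in J\setminus J'$, then $2i$ is not an entry of $\bar a$, so $H_{s(\bar a)}(y_i)=v_i$. Thus all $2^{d+1}$ labelings of $(y_i)_{i\in J}$ occur. These points are consequently distinct and shattered, contradicting $\VC(\cC)=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:littlestone}\textup{(ii)}]
Let $\cC$ be a Borel twin of $\cK$. It is stable by Theorem~\ref{thm:shelah}. Fix a consistent rule, a target $C$, a measure $\mu$, and $n\geq M(\eps,\delta,d,d)$. Take $T$ from Lemma~\ref{lem:tolerant} applied to $\cC^\circ$, $C^\circ$, and $k=d$. Let $S$ be the conull Borel set of samples on which $C$ and $C^\circ$ agree.

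Let $B$ be any Borel subset of $B_{C,\mu,n}(\eps)$, and let $H$ be the output of the rule at a sample $s\in(B\cap S)\setminus T$. Since $s\notin T$, more than $d$ coordinates of $s$ lie in $H^\circ\sd C^\circ$. At each of them, $H$, $C$, and $C^\circ$ agree, so $H$ differs from $H^\circ$. By Lemma~\ref{lem:inner}, $(B\cap S)\setminus T$ is null, and hence $\mu^{\otimes n}(B)\leq\delta$.

Thus the bad-sample event of every consistent rule has \emph{inner} probability at most $\delta$. If the rule has measurable risk, its inner and outer probabilities coincide.
\end{proof}

For the example, we use a standard property of $\kappa$: for a Borel probability measure on a subspace of $I^n$, a union of fewer than $\kappa$ measurable sets is measurable. Indeed, push the measure forward to $I^n$ and apply the isomorphism theorem to its nonatomic part. This shows that a union of fewer than $\kappa$ null sets is null. The assertion follows because every family of measurable sets has a countable subfamily whose union contains each member up to a null set.

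\begin{proof}[Proof of Theorem~\ref{thm:littlestone}\textup{(i)}]
Take $N_\alpha$ and $Y$ from Lemma~\ref{lem:chain}. Put $\Omega=Y\setminus Q$ and $X=\Omega\cup Q$. Under CH, we can arrange that $X=I$. Apply Lemma~\ref{lem:twin}(a) to the chain formed by $\Omega$ and the sets $E_\alpha=N_\alpha\cap\Omega$. The resulting twin $\cC$ has at most $\kappa$ members. Well-order it in type at most $\kappa$.

If all points of a labeled sample lie in $\Omega$ and have label one, let $L$ return $\widetilde E_\alpha$, where $\alpha$ is least such that $E_\alpha$ contains them. Otherwise, let $L$ return the first concept that fits the labels, or an arbitrary concept if none does. This rule is consistent.

Since $\lambda^*(X)=1$, the formula $\mu(B\cap X)=\lambda(B)$, for Borel $B\subseteq I$, defines a Borel probability measure on $X$. It satisfies $\mu(\Omega)=1$ and $\mu(E_\alpha)=0$. For the target $\widetilde\Omega$, the true risk is therefore one on the conull set $\Omega^n$.

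It remains to check that $L$ has measurable risk. Fix any target $C$, any Borel probability measure $\nu$ on $X$, and $n\geq1$. The first clause in the definition of $L$ applies exactly on the Borel set $P=(\Omega\cap C)^n$. This set is partitioned into the measurable sets
\[
 P_\alpha=(P\cap E_\alpha^n)\setminus\bigcup_{\beta<\alpha}E_\beta^n
 \qquad(\alpha<\kappa),
\]
and the output on $P_\alpha$ is $\widetilde E_\alpha$. Since $\kappa$ has uncountable cofinality, the nondecreasing function $\alpha\mapsto\nu(E_\alpha)$ is constant from some $\alpha_0<\kappa$ on. The concepts $\widetilde E_\alpha$ all have the same trace on $Q$, so those with $\alpha\geq\alpha_0$ are equal $\nu$-almost everywhere. Hence the risk is constant on the measurable set $P\setminus\bigcup_{\alpha<\alpha_0}P_\alpha$.

Outside $P$, the output is one of the fewer than $\kappa$ concepts that do not come after $C$. Each of them is returned on a measurable set, namely a Borel set minus a union of fewer than $\kappa$ Borel sets. We have partitioned $X^n$ into fewer than $\kappa$ measurable sets on which $r_{C,\nu,n}$ is constant. Thus $r_{C,\nu,n}$ is measurable.
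\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

To defeat uniform convergence, it is enough to cover the sample by a null concept. No target is involved, so the block systems need not be covered.

\begin{lemma}\label{lem:unbounded}
If $\cK$ is stable and not Hamming bounded, then $\cK$ or $\cK^c$ has block systems of all lengths and widths.
\end{lemma}

\begin{proof}
Fix $k\geq1$. Recursively choose $G_1,G_2,\ldots\in\cK$ such that any two differ in at least $4k$ points. Choose a countable set $Z'$ containing $4k$ such points for each pair. After passing to a subsequence, the $G_i$ converge pointwise on $Z'$ to a set $G$. The sets $D_i=(G_i\sd G)\cap Z'$ satisfy $|D_i|+|D_j|\geq4k$ for $i\neq j$. Discarding at most one index, we may assume that $|D_i|\geq2k$ for all $i$.

Choose a $k$-element set $F_i\subseteq D_i$ on which $G_i$ is constant, and pass to a subsequence on which this constant has a fixed value $b$. Then $G$ equals $1-b$ on every $F_i$. By pointwise convergence, a further subsequence has $G_j$ equal to $1-b$ on $F_i$ whenever $j>i$. Its finite initial segments, read backwards, give half-systems of width $k$ in $\cK$ if $b=1$, and in $\cK^c$ if $b=0$. Lemma~\ref{lem:ramsey}(i) gives block systems of width $k$ and of every length. One of the two classes works for infinitely many $k$, and hence for all $k$.
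\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For (i), let $\Omega=I\setminus Q$. If $\cK$ is not stable, apply Lemma~\ref{lem:twin}(a) to $\cE=\{N_\alpha\setminus Q:\alpha<\kappa\}$. If $\cK$ is stable, use Lemma~\ref{lem:unbounded} and apply Lemma~\ref{lem:twin}(b) to $\cE=\cF$. We may take complements if necessary, since this does not change the uniform deviation. In both cases, each $\widetilde E$ has Lebesgue measure zero and has empirical measure one at every sample in $E^n$. The union of the sets $E^n$ has outer measure one, which proves (i).

For (ii), suppose that $\cK$ is covered by $p$ Hamming balls of radius $r$. Then $\cK$ has no $p+1$ concepts that pairwise differ in more than $2r$ points. Such concepts would be witnessed by a pattern, so a Borel twin $\cC$ has none either. Taking a maximal family of this kind, we find $G_1,\ldots,G_q\in\cC$, with $q\leq p$, such that every concept of $\cC$ differs from one of them in at most $2r$ points. Hence the uniform deviation is at most
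\[
 \sum_{j\leq q}|\mu_s(G_j)-\mu(G_j)|+2r\sup_{x}|\mu_s(\{x\})-\mu(\{x\})|.
\]
Almost surely, no point of mass zero is repeated in $s$. The last supremum is then at most
\[
 \frac1n+\Bigl(\sum_{x:\,\mu(\{x\})>0}\bigl(\mu_s(\{x\})-\mu(\{x\})\bigr)^2\Bigr)^{1/2}.
\]
For every Borel set $A$, the variance of $\mu_s(A)$ is at most $\mu(A)/n$. So the uniform deviation is almost surely bounded by a Borel function of expectation at most $(p+4r)/\sqrt n$. Markov's inequality completes the proof.
\end{proof}

We finish by verifying the table in the introduction, using Lemma~\ref{lem:hierarchy}.

Singletons form a Hamming bounded class, and lines in $\mathbb R^2$ do not. Suppose that lines had an overfitting sequence of width two and length five. The lines $H_1$ and $H_2$ are distinct, and every point of $(F_3\cup F_4)\setminus C$ lies on both, so there is at most one such point. Thus $F_j\subseteq C$ for some $j\in\{3,4\}$. Then $H_j$ and $C$ share two points and are equal, contradicting $F_5\subseteq H_j\sd C$. So lines have overfitting dimension at most one.

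Planes in $\mathbb R^3$ are stable, because the affine spans of $x_1,\ldots,x_i$ increase strictly along a ladder. Their overfitting dimension is infinite: choose parallel lines in a plane $C$, place $F_i$ on the $i$th line, and let $H_i$ meet $C$ exactly in that line. Finally, half-lines contain ladders of every length.

\section{Conclusion}

Theorem~\ref{thm:main} shows exactly how far the counterexample of \cite{CFR} can be strengthened by prescribing its finite combinatorics. It can be given the patterns of any class of infinite overfitting dimension, and of no other class. Finite Littlestone dimension does not exclude it, but by Theorem~\ref{thm:littlestone} that is precisely the condition that excludes counterexamples with measurable risk on separable metrizable domains. Theorem~\ref{thm:uniform} shows that patterns alone guarantee uniform convergence only for bounded perturbations of finite classes.

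We note the limits of these statements. The examples are twins of the given class, which may itself be well-behaved, and they exhibit one failing rule without ruling out a different rule that is PAC. In Theorem~\ref{thm:littlestone}(i), the domain obtained in ZFC need not be Borel in $[0,1]$. Finally, our twins need not separate points. We do not know whether ZFC provides a counterexample whose concepts are $[0,1]$ and all the sets $\{x:x\prec y\}$ for a linear order $\prec$ on $[0,1]$, each of them Borel, as in the original example under CH.

\begin{thebibliography}{99}

\bibitem{ALMM}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran, \emph{Private PAC learning implies finite Littlestone dimension}, Proceedings of STOC 2019, 852--860.

\bibitem{BB}
J.~Balogh and B.~Bollob\'as, \emph{Unavoidable traces of set systems}, Combinatorica \textbf{25} (2005), 633--643.

\bibitem{BHMSY}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, \emph{Learnability can be undecidable}, Nature Machine Intelligence \textbf{1} (2019), 44--48.

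\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989), 929--965.

\bibitem{CFR}
M.~J. de Arruda Campos, G.~Fernandes, and V.~de Oliveira Rodrigues, \emph{A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC}, arXiv:2608.30246, 2026.

\bibitem{DD}
M.~Durst and R.~M. Dudley, \emph{Empirical processes, Vapnik--Chervonenkis classes and Poisson processes}, Probab. Math. Statist. \textbf{1} (1980), 109--115.

\bibitem{FPST}
G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk, \emph{Progressive algorithms for domination and independence}, arXiv:1811.06799, 2018.

\bibitem{Gupta}
D.~Gupta, \emph{Null measurability at the symmetrization interface in VC learning}, arXiv:2604.25028, 2026.

\bibitem{Keisler}
H.~J. Keisler, \emph{Measures and forking}, Ann. Pure Appl. Logic \textbf{34} (1987), 119--169.

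\bibitem{KW}
L.~S. Krapp and L.~Wirth, \emph{Measurability in the fundamental theorem of statistical learning}, preprint, 2024.

\bibitem{MP}
M.~Malliaris and A.~Pillay, \emph{The stable regularity lemma revisited}, arXiv:1504.06288, 2015.

\bibitem{Pestov}
V.~Pestov, \emph{PAC learnability versus VC dimension: a footnote to a basic result of statistical learning}, arXiv:1104.2097, 2011.

\bibitem{Shelah}
S.~Shelah, \emph{Classification theory and the number of nonisomorphic models}, 2nd ed., North-Holland, Amsterdam, 1990.

\bibitem{Sierpinski}
W.~Sierpi\'nski, \emph{Sur un probl\`eme concernant les ensembles mesurables superficiellement}, Fund. Math. \textbf{1} (1920), 112--115.

\end{thebibliography}

\end{document}
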